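# Polynomially Many Latent Variables Suffice for the Equality Constraints of Linear Gaussian Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Gaussian causal model on $n$ observed variables may contain any number of latent variables, connected in any way. Existing methods for recovering latent structure therefore restrict its shape or take its size as an input. We show that neither is needed to capture the equality constraints. Every DAG whose observed model has dimension $d$ has exactly the same equality constraints as a DAG with fewer than $d(d+1)/2$ latent variables and fewer than $d(d+1)$ edges, hence of size $O(n^4)$. A greedy deletion procedure finds such a DAG in randomized polynomial time. Some models need $\lfloor n^2/4\rfloor$ latent variables, and exponentially many can be needed if inequality constraints must also be preserved. As an application, we give a polynomial-space score-based search that, for generic parameters, recovers the algebraic equivalence class of an arbitrary latent-variable DAG.

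## 1 Introduction and Related Work

Causal discovery reads the structure of a system from the constraints that it places on observational data. In a linear Gaussian model with latent variables, these include conditional independences (Spirtes et al., 2000), rank constraints (Sullivant et al., 2010), and further polynomial identities such as pentads (Drton et al., 2007). Two graphs that impose the same polynomial identities are called *algebraically equivalent* (van Ommen & Mooij, 2017).

Ng et al. (2024) and Dong et al. (2026) show that, under faithfulness, a best-fitting graph of least dimension is algebraically equivalent to the truth. This minimum ranges over infinitely many graphs. Their algorithms use measurement assumptions that limit the number of latent variables, as do earlier constraint-based methods (Silva et al., 2006). Khorasani et al. (2026) allow feedback, but assume exogenous latent variables with a prescribed maximum number.

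Dai et al. (2026) ask for latent-variable discovery with no structural assumptions. They achieve it for non-Gaussian noise, where independent component analysis supplies the number of latent variables. Gaussian data supply no such number. This leaves a basic problem: **can the equality constraints of every linear Gaussian DAG on $n$ observed variables be realized with polynomially many latent variables?** To our knowledge, no polynomial bound was known. Appendix A discusses the closest results.

We answer the question affirmatively. Our starting point is the principle behind the LGES algorithm of Dong et al. (2026): begin with a graph that is too large, and delete edges for as long as nothing is lost. They use it to find the true graph within a class of factor models. We apply it to an arbitrary DAG and bound the size of any graph at which it can stop.

Three questions arise. (i) How many edges of a linear network can resist deletion? (ii) How can this count be used when every latent variable brings its own noise source? (iii) What does the bound give for structure learning? Sections 3.1, 3.2 and 4 treat them in turn. Our contributions are the following.

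- Every acyclic linear network with $r$ inputs and $n$ outputs can be pruned to at most $r\binom{n+1}{2}$ additions without changing the variety of matrices it represents, whatever its width and depth (Theorem 1).
- Every linear Gaussian DAG is algebraically equivalent to one of size $O(n^4)$, which can be found greedily (Theorems 2 and 3). No polynomial bound holds for distributional equivalence (Proposition 1).
- A fixed list of $2^{O(n^4\log n)}$ graphs suffices for consistent score-based search, with no assumption on the number or arrangement of the latent variables in the DAG (Theorem 4).

## 2 Preliminaries

### 2.1 Problem Setting

**Definition 1 (Model).** Let $G$ be a DAG with a set $X$ of $n\ge1$ observed vertices. All other vertices are latent. The variables satisfy
$$Z_v=\sum_{u\to v}\lambda_{uv}Z_u+\epsilon_v,$$
where the $\epsilon_v\sim\mathcal N(0,\omega_v)$ are independent. We write $\mathcal M(G)$ for the set of covariance matrices of $Z_X$ obtained from real $\lambda$ and positive $\omega$. Edge coefficients may be zero.

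Fix a topological order $<$. Let $\Lambda=(\lambda_{uv})$ and $P=(I-\Lambda)^{-1}$. The entry $P_{uv}$ is the sum of the weights of the directed paths from $u$ to $v$. Thus $P_{vv}=1$, and $P_{uv}=0$ when $u>v$. With $b_v=(P_{vx})_{x\in X}$, the observed covariance is
$$\Sigma_G(\lambda,\omega)=\sum_v\omega_v\,b_vb_v^{\top}.\tag{1}$$
Differentiating the matrix inverse gives
$$\frac{\partial P_{xy}}{\partial\lambda_{uv}}=P_{xu}P_{vy}.\tag{2}$$

We write $G-e$ for $G$ without the edge $e$, and put $D=\binom{n+1}{2}$. The *excess* of $G$ is
$$\operatorname{ex}(G)=\sum_v\max\{\operatorname{indeg}(v)-1,\,0\}.$$
It counts the additions needed to combine the incoming edges at all vertices.

### 2.2 Equality Constraints and Dimension

Let $\mathcal V(G)$ be the Zariski closure of $\mathcal M(G)$ in the complex symmetric matrices. It is also the Zariski closure of the image of (1) over complex parameters. Put $\dim(G)=\dim\mathcal V(G)$. The model contains all positive diagonal matrices, so $n\le\dim(G)\le D$.

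**Definition 2 (Equivalence).** Graphs $G$ and $H$ with the same observed vertices are *algebraically equivalent* if $\mathcal V(G)=\mathcal V(H)$. They are *distributionally equivalent* if $\mathcal M(G)$ and $\mathcal M(H)$ have the same Euclidean closure.

We use two standard facts from algebraic geometry.

- **(F1)** The Zariski closure of the image of a polynomial map $\mathbb C^k\to\mathbb C^l$ is irreducible and equals the Euclidean closure of that image. Its dimension is the generic rank of the Jacobian.
- **(F2)** A proper closed subset of an irreducible variety has strictly smaller dimension.

Since $\mathcal V(G-e)\subseteq\mathcal V(G)$, deleting an edge preserves all equality constraints exactly when it preserves the dimension.

## 3 Size Bounds for Partially Observed Causal Models

Counting parameters does not bound the size of a graph. A redundant coefficient can be fixed at a generic value, but not necessarily at zero. In $X_1\to L\to X_2$, for example, either coefficient is redundant, yet neither edge can be deleted. We must therefore count undeletable edges directly. All proofs are in Appendix B.

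### 3.1 Essential Edges in Linear Networks

We first ignore the noise. Choose any set $R$ of vertices as inputs, and define
$$T=(P_{sx})_{s\in R,\,x\in X},\qquad a_u=(P_{su})_{s\in R}.$$
Let $\mathcal T_R(G)$ be the Zariski closure of the values of $T$ over complex $\lambda$. Linear algebra with $T$, $a_u$ and $b_v$ takes place over the field $K=\mathbb C(\lambda)$ of rational functions in the edge coefficients.

**Definition 3 (Essential Edge).** An edge $e$ is *$R$-essential* if $\mathcal T_R(G-e)\ne\mathcal T_R(G)$.

An essential edge is witnessed by a polynomial whose form and degree are unknown. The next lemma replaces that polynomial by two linear forms.

**Lemma 1 (Linear Certificate).** Let $e=(u\to v)$ be $R$-essential. There are $K$-linear forms $S_e:K^{R\times X}\to K$ and $h_e:K^X\to K$ such that $h_e(b_v)=\lambda_e$ and
$$S_e(a_{u'}b_{v'}^{\top})=\mathbf 1[e'=e]+P_{vu'}\,h_e(b_{v'})\tag{3}$$
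for every edge $e'=(u'\to v')$ with $v'\ge v$.

Apart from the indicator, the only quantity in (3) that is not read from the short vectors $a_{u'}$ and $b_{v'}$ is the interior path sum $P_{vu'}$. It is the same for all edges entering $v$. Two essential edges with a common head therefore allow us to cancel it, which gives the central result.

**Theorem 1 (Independence of Essential Edges).** At every vertex with an incoming $R$-essential edge, mark one such edge. Then the tensors
$$a_u\otimes b_vb_v^{\top},\qquad u\to v\text{ an unmarked }R\text{-essential edge},$$
are linearly independent over $K$. Consequently, $G$ has a spanning subgraph $G'$ with $\mathcal T_R(G')=\mathcal T_R(G)$ and $\operatorname{ex}(G')\le|R|\binom{n+1}{2}$.

### 3.2 From Linear Networks to Covariance Models

In a causal model every vertex has its own noise term, so the number of inputs is unbounded. However, (1) is linear in $\omega$, and a basis of the noise directions suffices.

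**Lemma 2 (Noise Basis).** Let $R$ be the set of vertices $s$ for which $b_sb_s^{\top}\notin\operatorname{span}_K\{b_tb_t^{\top}:t>s\}$. Then:

1. $|R|\le\dim(G)$.
2. For every $v$, the matrix $b_vb_v^{\top}$ lies in $\operatorname{span}_K\{b_tb_t^{\top}:t\in R,\ t\ge v\}$.
3. Every edge $e$ with $\mathcal V(G-e)\ne\mathcal V(G)$ is $R$-essential.

**Definition 4 (Reduced Graph).** A DAG $G$ is *reduced* if $\mathcal V(G-e)\ne\mathcal V(G)$ for every edge $e$, and every latent vertex has at least two children.

**Theorem 2 (Size of Reduced Graphs).** A reduced DAG of dimension $d$ has excess at most $\binom d2$. It has fewer than $d(d+1)/2$ latent vertices and fewer than $d(d+1)$ edges.

**Remark 1.** Observed variables may cause latent ones, and the latent part may have any depth. No pure children or identifiability of parameters are assumed. Since $d\le D$, a reduced DAG has at most $(1/8+o(1))\,n^4$ latent vertices.

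### 3.3 Lower Bounds

**Proposition 1 (Necessary Number of Latent Variables).** Let $n\ge4$.

1. For some DAG, every algebraically equivalent DAG has at least $\lfloor n^2/4\rfloor$ latent vertices.
2. For some DAG, every distributionally equivalent DAG has at least $\binom{n}{\lfloor n/2\rfloor}-n$ latent vertices. There are at least $2^{\binom{n}{\lfloor n/2\rfloor}}$ distributional equivalence classes.

Part 2 uses the hidden-variable cones studied by Drton & Yu (2010). It shows that a representative of polynomial size cannot in general retain the inequality constraints.

## 4 Greedy Reduction and Search without Graphical Assumptions

### 4.1 Algorithm: Greedy Reduction

**Definition 5 (Operators).** *Delete* removes an edge $e$ with $\dim(G-e)=\dim(G)$. *Absorb* removes a latent vertex with at most one child. If that child exists, Absorb adds any missing edges to it from the parents of the removed vertex.

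*Greedy reduction* applies these operators, in any order, until neither applies.

**Theorem 3 (Polynomial-Size Representatives).** Let $G$ be any DAG, and let $d=\dim(G)$. Greedy reduction terminates at a DAG $G'$ such that
$$\mathcal V(G')=\mathcal V(G),\qquad \mathcal M(G')\subseteq\mathcal M(G).$$
The graph $G'$ has fewer than $d(d+1)/2$ latent vertices and fewer than $d(d+1)$ edges. The procedure can be implemented with error probability at most $\eta$ in time polynomial in the size of $G$ and $\log(1/\eta)$.

Let $\mathbb G_n$ be the set of DAGs with observed set $X$, fewer than $D(D+1)/2$ latent vertices, and fewer than $D(D+1)$ edges. Latent vertices are numbered consecutively.

**Corollary 1 (Number of Classes).** Every algebraic equivalence class meets $\mathbb G_n$. Hence there are at most $2^{O(n^4\log n)}$ classes.

The argument also tolerates feedback. For a directed graph with cycles, including self-loops, define $\mathcal V(G)$ using the parameters for which $I-\Lambda$ is invertible.

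**Corollary 2 (Feedback).** Suppose that removing the observed vertices and $k$ latent vertices makes a directed graph acyclic. Then the graph is algebraically equivalent to a directed graph with $O((n+k)^4)$ vertices and edges.

In particular, the bound remains $O(n^4)$ when every cycle passes through an observed variable.

### 4.2 Asymptotic Correctness of the Search

Let $\hat\Sigma$ be the empirical covariance of $N$ independent samples. Score a graph by how nearly the data satisfy its equality constraints:
$$\operatorname{loss}(G)=\inf_{\Sigma\in\mathcal V(G)}\|\Sigma-\hat\Sigma\|_F .$$
Choose positive tolerances with $\delta_N\to0$ and $\sqrt N\delta_N\to\infty$. Let $\hat G$ have least dimension among the graphs in $\mathbb G_n$ with loss below $\delta_N$. A complete DAG on $X$ always qualifies, so $\hat G$ exists.

**Theorem 4 (Consistency in Polynomial Space).** Let the data come from any DAG $G^*$, with any number of latent vertices. For all parameters outside the zero set of a nonzero polynomial,
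$$\Pr\big[\mathcal V(\hat G)=\mathcal V(G^*)\big]\to1\qquad(N\to\infty).$$
Given rational $\hat\Sigma$ and $\delta_N$, one can compute $\hat G$ in space polynomial in $n$ and their bit length.

**Remark 2.** Selection by fit and then by dimension follows Ng et al. (2024) and Dong et al. (2026). What Theorem 3 adds is that one fixed list of polynomial-size graphs works for every $G^*$.

## 5 Conclusion

Greedy reduction cannot stop at a large graph, because undeletable edges give independent tensors in a space of small dimension. As a result, the worst-case number of latent variables needed to realize the equality constraints of a linear Gaussian DAG lies between $\lfloor n^2/4\rfloor$ and $(1/8+o(1))n^4$. This permits consistent search without assumptions on the latent structure.

## Appendix A. Further Discussion of Related Work

**Reducing latent structure.** For nonparametric models, Evans (2016) makes every latent variable exogenous by joining its parents to its children, and obtains finitely many models. That operation changes linear Gaussian models. The graph $X_1,X_2\to L\to X_3,X_4$ imposes $\Sigma_{13}\Sigma_{24}=\Sigma_{14}\Sigma_{23}$, and the operation removes this constraint. Absorbing latent variables with one child is standard; see Dai et al. (2026). Computing dimension as a Jacobian rank follows Geiger et al. (1996).

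**Graph sparsification.** Branching points have been counted in subgraphs that preserve distances (Coppersmith & Elkin, 2006), multicast capacity (Langberg et al., 2006), and reachability (Goranci et al., 2017). Minimum vertex cuts among $k$ terminals can be preserved with $O(k^3)$ vertices (Kratsch & Wahlström, 2020), and with $O(k^2)$ vertices in DAGs (He et al., 2021). Such cuts determine the generic ranks of submatrices of $T$. Theorem 1 preserves every polynomial relation among the entries of $T$, including those with no known combinatorial description.

**Proof technique.** Bounding a family through a triangular pairing with linear forms is the method of the skew two-families theorem (Frankl, 1982). He et al. (2021) obtain such triangularity from a topological order, as we do. The new steps here are the certificate of Lemma 1, the cancellation of its path sum, and the combination with a noise basis.

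## Appendix B. Proofs

### B.1 Proof of Lemma 1

Put $\tau=a_ub_v^{\top}$. By acyclicity, neither $a_u$ nor $b_v$ involves $\lambda_e$. By (2), $\partial T/\partial\lambda_e=\tau$. Hence
$$T^\circ=T-\lambda_e\tau$$
is the transfer matrix of $G-e$.

Since $e$ is essential, some complex polynomial $f$ vanishes on $\mathcal T_R(G-e)$ but not on $\mathcal T_R(G)$. Define
$$p(t)=f(T^\circ+t\tau)\in K[t].$$
Then $p(0)=0$ and $p(\lambda_e)=f(T)\ne0$. So $p$ vanishes at $0$ to a finite order $\mu\ge1$.

For matrices of indeterminates $U$ and $W$, let
$$g(U,W)=\frac{d^{\mu-1}}{dt^{\mu-1}}f(U+tW)\Big|_{t=0}.$$
This polynomial has complex coefficients and is homogeneous of degree $\mu-1$ in $W$. By the choice of $\mu$,
$$g(T^\circ,\tau)=p^{(\mu-1)}(0)=0\tag{4}$$
identically in $\lambda$.

Let $A$ and $B$ be the differentials of $g$ with respect to $U$ and $W$, evaluated at $(T^\circ,\tau)$. They are $K$-linear forms on $K^{R\times X}$. We have
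$$A(\tau)=p^{(\mu)}(0)\ne0,\qquad B(\tau)=(\mu-1)\,g(T^\circ,\tau)=0,\tag{5}$$
where the second equality is Euler's identity for homogeneous polynomials.

Now take an edge $e'=(u'\to v')$ with $v'\ge v$, and write $\partial=\partial/\partial\lambda_{e'}$. Since $v'>u$, equation (2) gives
$$\partial a_u=a_{u'}P_{v'u}=0,\qquad \partial b_v=P_{vu'}b_{v'}.$$
Therefore
$$\partial\tau=P_{vu'}\,a_ub_{v'}^{\top},\qquad
\partial T^\circ=a_{u'}b_{v'}^{\top}-\mathbf 1[e'=e]\,\tau-\lambda_e\,\partial\tau .$$
Differentiating (4) gives $A(\partial T^\circ)+B(\partial\tau)=0$, that is,
$$A(a_{u'}b_{v'}^{\top})=\mathbf 1[e'=e]\,A(\tau)+P_{vu'}\,(\lambda_eA-B)(a_ub_{v'}^{\top}).$$
Set
$$S_e=\frac{A}{A(\tau)},\qquad h_e(y)=\frac{(\lambda_eA-B)(a_uy^{\top})}{A(\tau)}.$$
These forms do not depend on $e'$ and satisfy (3). By (5), $h_e(b_v)=\lambda_e$. ∎

### B.2 Proof of Theorem 1

Let $e=(u\to v)$ be an unmarked essential edge, and let $\bar e$ be the marked edge entering $v$. For $a\in K^R$ and $y\in K^X$, define
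$$\Phi_e(a,y)=S_e(ay^{\top})\,h_{\bar e}(y)-S_{\bar e}(ay^{\top})\,h_e(y).$$
This expression is linear in $a$ and homogeneous quadratic in $y$. It is therefore a $K$-linear function of the tensor $a\otimes yy^{\top}$.

Let $e'=(u'\to v')$ be an unmarked essential edge with $v'\ge v$. Then $e'\ne\bar e$. Applying (3) to both $e$ and $\bar e$ gives
$$
\begin{aligned}
\Phi_e(a_{u'},b_{v'})
&=\big(\mathbf 1[e'=e]+P_{vu'}h_e(b_{v'})\big)h_{\bar e}(b_{v'})-P_{vu'}h_{\bar e}(b_{v'})h_e(b_{v'})\\
&=\mathbf 1[e'=e]\,\lambda_{\bar e}.
\end{aligned}\tag{6}
$$

Suppose that $\sum_{e'}c_{e'}\,a_{u'}\otimes b_{v'}b_{v'}^{\top}=0$ is a nontrivial relation over the unmarked essential edges. Among the edges with nonzero coefficient, choose $e$ with the earliest head. Apply $\Phi_e$ to the relation. By (6), $c_e\lambda_{\bar e}=0$, which is impossible in the field $K$. This proves independence.

For the last assertion, delete inessential edges one at a time until none remains, and call the result $G'$. Every edge of $G'$ is essential in $G'$, so exactly $\operatorname{ex}(G')$ edges are unmarked. Their tensors are independent in a space of dimension $|R|\binom{n+1}{2}$. ∎

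### B.3 Proof of Lemma 2

The matrices $b_sb_s^{\top}$ with $s\in R$ are independent over $K$, since the earliest vertex in a nontrivial relation would violate the definition of $R$. By (1), they are the columns $\partial\Sigma_G/\partial\omega_s$ of the Jacobian. Part 1 now follows from (F1). Part 2 follows by downward induction on $v$.

For part 3, define $\Gamma(U,w)=U^{\top}\operatorname{diag}(w)\,U$ for $U\in\mathbb C^{R\times X}$ and $w\in\mathbb C^R$. By part 2, whenever $\lambda$ avoids the zeros of finitely many nonzero denominators, $\Sigma_G(\lambda,\omega)=\Gamma(T(\lambda),w)$ for some $w$. These $\lambda$ are dense, so
$$\mathcal V(G)\subseteq\overline{\Gamma\big(\mathcal T_R(G)\times\mathbb C^R\big)}.\tag{7}$$

In the parametrization of $G-e$, set $\omega_s=w_s$ for $s\in R$ and $\omega_v=0$ otherwise. This is allowed because $\mathcal V(G-e)$ contains the image of all complex parameters. Passing to closures gives
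$$\Gamma\big(\mathcal T_R(G-e)\times\mathbb C^R\big)\subseteq\mathcal V(G-e).\tag{8}$$

If $e$ is not $R$-essential, (7) and (8) yield $\mathcal V(G)\subseteq\mathcal V(G-e)$. The two varieties are then equal. ∎

### B.4 Proof of Theorem 2

Take $R$ from Lemma 2. Since $G$ is reduced, every edge is $R$-essential. Theorem 1 therefore gives $\operatorname{ex}(G)$ independent tensors $a_u\otimes b_vb_v^{\top}$, each with $u<v$.

The vector $a_u$ is supported on $\{s\in R:s\le u\}$. By Lemma 2, $b_vb_v^{\top}$ is a combination of the $b_tb_t^{\top}$ with $t\in R$ and $t\ge v$. Writing $\mathbf e_s$ for the standard basis vectors of $K^R$, all these tensors lie in
$$\operatorname{span}_K\{\mathbf e_s\otimes b_tb_t^{\top}: s,t\in R,\ s<t\}.$$
Hence $\operatorname{ex}(G)\le\binom{|R|}{2}\le\binom d2$.

Let $G$ have $m$ latent vertices, $E$ edges, and $z\ge1$ vertices without parents. Every latent vertex has at least two children. Counting edges by their tails and by their heads gives
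$$2m\le E=\operatorname{ex}(G)+n+m-z.\tag{9}$$
Thus $m\le\operatorname{ex}(G)+n-1$ and $E\le2(\operatorname{ex}(G)+n-1)$. Since $n\le d$,
$$\operatorname{ex}(G)+n-1<\binom d2+d=\frac{d(d+1)}2 .$$
Both bounds follow. ∎

### B.5 Proof of Proposition 1

For a family $\mathcal F$ of subsets of $X$, let $G_{\mathcal F}$ have one latent root for each member of $\mathcal F$, with that member as its set of children, and no other edges. In any DAG, let $\operatorname{De}(v)$ be the set of observed descendants of $v$, including $v$ itself if it is observed.

*Part 1.* By (1), $\Sigma_{ij}$ vanishes identically exactly when no set $\operatorname{De}(v)$ contains both $i$ and $j$. Split $X$ into sets $I$ and $J$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\mathcal F=\{\{i,j\}:i\in I,\ j\in J\}$, and let $H$ be algebraically equivalent to $G_{\mathcal F}$.

In $H$, each set $\operatorname{De}(v)$ contains at most one vertex from each side. For each pair $(i,j)\in I\times J$ there is therefore a vertex $v_{ij}$ with $\operatorname{De}(v_{ij})=\{i,j\}$. These vertices are distinct.

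If $v_{ij}$ were observed, it would be $i$ or $j$, say $i$. For any $j'\in J\setminus\{j\}$, the vertex $v_{ij'}$ would then be an ancestor of both $j$ and $j'$, which is impossible. So all $\lfloor n^2/4\rfloor$ vertices $v_{ij}$ are latent.

*Part 2.* For any DAG $H$, let $\mathcal S(H)$ be the family of supports of nonzero real vectors $y$ such that $yy^{\top}$ lies in the Euclidean closure of $\mathcal M(H)$. We claim that the maximal members of $\mathcal S(H)$ are exactly the maximal sets $\operatorname{De}(v)$.

First, take positive edge coefficients, set $\omega_v=1$, and let all other variances tend to zero. The limit is $b_vb_v^{\top}$, so $\operatorname{De}(v)\in\mathcal S(H)$.

Conversely, suppose that a sequence in $\mathcal M(H)$ tends to $yy^{\top}\ne0$. By (1), each term has the form $\sum_vc_vc_v^{\top}$ with $c_v$ real and supported in $\operatorname{De}(v)$. The traces are bounded, so along a subsequence every $c_v$ converges. The limits satisfy $\sum_vc_vc_v^{\top}=yy^{\top}$. Every vector orthogonal to $y$ is then orthogonal to each $c_v$. Thus each $c_v$ is a multiple of $y$, and one of them is nonzero. The support of $y$ therefore lies in some $\operatorname{De}(v)$, which proves the claim.

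It follows that distributionally equivalent DAGs have the same maximal descendant sets. Put $k=\lfloor n/2\rfloor\ge2$. Distinct families $\mathcal F$ of $k$-subsets give inequivalent graphs $G_{\mathcal F}$, so there are at least $2^{\binom nk}$ classes. If $\mathcal F$ contains every $k$-subset, an equivalent DAG needs a different vertex for each of them. At most $n$ of these vertices are observed. ∎

### B.6 Proof of Theorem 3 and Corollary 1

Delete preserves $\mathcal V$ by (F2), and it cannot enlarge $\mathcal M$.

Absorb preserves $\mathcal M$. This is clear for a latent vertex with no child. Suppose that $\ell$ has the single child $c$. Substituting the equation for $Z_\ell$ into the equation for $Z_c$ gives
$$\lambda'_{pc}=\lambda_{pc}+\lambda_{p\ell}\lambda_{\ell c},\qquad \omega'_c=\omega_c+\lambda_{\ell c}^2\omega_\ell ,$$
where absent edges have coefficient zero. Conversely, given the primed parameters, take $\lambda_{\ell c}=1$ and $\omega_\ell=\omega_c=\omega'_c/2$. For each parent $p$ of $\ell$, take $\lambda_{p\ell}=\lambda'_{pc}$ and $\lambda_{pc}=0$. Leave all other parameters unchanged.

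Both operators preserve acyclicity and decrease the total number of vertices and edges. If this total is initially $\sigma$, the procedure stops within $\sigma$ steps. The final graph is reduced and has dimension $d$, so Theorem 2 gives the size bounds.

The procedure needs at most $(\sigma+1)^2$ dimension computations. By (F1), each is the generic rank of a Jacobian. Its entries are integer polynomials of degree at most $2\sigma$, so a largest nonzero minor has degree at most $2\sigma D$.

A nonzero polynomial of degree $q$ vanishes at a uniform point of $\{1,\dots,Q\}^k$ with probability at most $q/Q$ (Schwartz, 1980). Evaluate each Jacobian at a fresh random point with $Q\ge2\sigma D(\sigma+1)^2/\eta$. All ranks are then correct with probability at least $1-\eta$. The evaluations use (1), (2) and exact rational linear algebra, and take polynomial time. This proves Theorem 3.

Since $d\le D$, the output belongs to $\mathbb G_n$ after renumbering its latent vertices. Each member of $\mathbb G_n$ is specified by its number of vertices and its edge list, using $O(n^4\log n)$ bits. This proves Corollary 1. ∎

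### B.7 Proof of Corollary 2

Let $Y$ consist of $X$ and the $k$ given latent vertices, and put $p=n+k$. The variety over $X$ is the closure of a coordinate projection of the variety over $Y$. We may therefore regard all of $Y$ as observed.

Apply Absorb, and delete edges that leave $\mathcal V$ unchanged, until neither step is possible. The substitution in B.6 remains valid: an absorbed vertex has no self-loop, and eliminating it preserves $\det(I-\Lambda)$. The graph outside $Y$ stays acyclic. Call the result $G$.

Split each $y\in Y$ into $y^+$, which keeps the outgoing edges, and $y^-$, which keeps the incoming edges and the noise. This gives a DAG $\tilde G$ with the same edges and the same excess. Compute $P$ and $b_v$ in $\tilde G$ with output set $Y^-$, and let $C=(P_{y^+z^-})_{y,z\in Y}$. Eliminating the variables outside $Y$ gives $\det(I-\Lambda)=\det(I-C)$ and
$$\Sigma_G=(I-C)^{-\top}\Big(\sum_{v\notin Y^+}\omega_vb_vb_v^{\top}\Big)(I-C)^{-1}.$$

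Choose a set $R_0$ of vertices indexing a $K$-basis for the span of the matrices $b_vb_v^{\top}$ in this sum. Then $|R_0|\le\binom{p+1}{2}$. Put $R=R_0\cup Y^+$. The transfer matrix from $R$ has two blocks of rows, $T_0$ and $C$. Define
$$\Gamma\big((T_0,C),w\big)=(I-C)^{-\top}T_0^{\top}\operatorname{diag}(w)\,T_0\,(I-C)^{-1}.$$

The condition $\det(I-C)\ne0$ holds at $\lambda=0$. It therefore defines a dense open subset of each of the irreducible varieties $\mathcal T_R(\tilde G)$ and $\mathcal T_R(\tilde G-e)$. On these subsets, (7) and (8) hold for this $\Gamma$ by the argument of B.3. Hence every edge of $\tilde G$ is $R$-essential.

Theorem 1 gives $\operatorname{ex}(G)\le|R|\binom{p+1}{2}=O(p^4)$. The count (9), with $p$ in place of $n$ and $z\ge0$, bounds the vertices and edges. ∎

### B.8 Proof of Theorem 4

*Consistency.* Call $G\in\mathbb G_n$ *bad* if $\mathcal V(G^*)\not\subseteq\mathcal V(G)$. For each bad $G$, choose a polynomial $f_G$ that vanishes on $\mathcal V(G)$ but not on $\mathcal V(G^*)$. The finite product
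$$q=\prod_{G\text{ bad}}f_G\circ\Sigma_{G^*}$$
is a nonzero polynomial in the parameters.

Suppose that $q\ne0$ at the true parameters, and let $\Sigma^*$ be the true covariance. There is then a $\gamma>0$ such that $\Sigma^*$ has distance at least $\gamma$ from the variety of every bad graph. Since $\|\hat\Sigma-\Sigma^*\|_F=O_P(N^{-1/2})$, the event
$$\|\hat\Sigma-\Sigma^*\|_F<\delta_N\le\gamma/2$$
has probability tending to one.

On this event, the graphs with loss below $\delta_N$ are exactly those whose varieties contain $\mathcal V(G^*)$. By Corollary 1, one of them has variety equal to $\mathcal V(G^*)$. Hence $\mathcal V(\hat G)\supseteq\mathcal V(G^*)$ and $\dim(\hat G)\le\dim(G^*)$. Equality of the varieties follows from (F2).

*Space.* We use the theorem of Canny (1988) that the existential theory of the reals is decidable in polynomial space. Enumerate $\mathbb G_n$ one graph at a time.

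By (F1), $\operatorname{loss}(G)<\delta_N$ holds exactly when there are complex $\lambda$, $\omega$ and $P$ with
$$(I-\Lambda)P=I,\qquad\Big\|\sum_v\omega_vb_vb_v^{\top}-\hat\Sigma\Big\|_F^2<\delta_N^2 .$$
Separating real and imaginary parts gives an existential sentence of polynomial size.

Likewise, $\dim(G)\ge j$ holds exactly when there are real $\lambda,\omega,P$ and real matrices $U,W$ with $(I-\Lambda)P=I$ and $UJW=I_j$. Here $J$ is the Jacobian of (1). By (2), its entries are polynomials of degree at most four in $P$ and $\omega$, so this sentence also has polynomial size.

Keeping the qualifying graph of least dimension during the enumeration computes $\hat G$ in polynomial space. ∎

## Appendix C. Limitations

The optimal exponent lies between two and four, and we do not determine it. Corollary 2 gives no bound in terms of $n$ alone when there are many disjoint cycles among latent variables.

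A reduced graph preserves $\mathcal V(G)$, but its real model may omit a particular covariance in $\mathcal M(G)$. For this reason Theorem 4 scores the equality constraints, and we do not claim it for the likelihood maximized over real parameters. The search identifies an algebraic equivalence class, whose members can differ causally. It may take exponential time; only the reduction of a given graph is shown to run in polynomial time.
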